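\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}

\title{Proper Learning of Random Utility Models\\ Takes Nearly Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random utility model (RUM) describes a population of users as a distribution over rankings of $n$ items. From observed choices, one can learn to predict every choice probability of an unknown RUM in time $n^{O(\sqrt n)}$. The resulting predictor need not be a RUM, however, and the known algorithms that return one take exponential time. We show that this gap is inherent. Under the randomized Exponential Time Hypothesis, there is a constant $\eps_0>0$ such that, for every $\gamma>0$, no algorithm running in time $2^{n^{1-\gamma}}$ returns a RUM within $\eps_0$ of the target. This holds even though the data come from a true RUM, the learner may adaptively query slates of any size, and accuracy is required only on pairs of items. The power of $n$ is optimal. Our main tool is a probabilistically checkable proof of length $K$, nearly linear in the size of the instance, in which the joint law of any $K^{1-\delta}$ positions can be approximated in subexponential time without a witness, for any fixed $\delta>0$.
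\end{abstract}

\section{Introduction}

Discrete choice modeling is concerned with predicting which item a user will select from a set of alternatives, called a slate. Since there are exponentially many slates and only a few can ever be shown, a model must generalize from the slates in the data to all the others. Such models are central to the study of consumer demand, and they are used throughout machine learning to interpret clicks and preference judgments.

The standard framework is the random utility model, or RUM~\cite{BM60}. Each user has a ranking $\succ$ of the $n$ items, drawn from a distribution $\mu$, and selects the best item on offer. Item $i$ therefore wins the slate $S$ with probability
\[
\mu_S(i)=\Pr_{\succ\sim\mu}\big[\,i\succ j\text{ for all }j\in S\setminus\{i\}\,\big].
\]
Multinomial logit, mixed logit~\cite{MT00} and nonparametric rank-based models~\cite{FJS13} are all of this form.

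Chierichetti, Giacchini, Kumar, Panconesi and Tomkins~\cite{CGKPT24} proved that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to determine all the probabilities $\mu_S(i)$ up to a small constant error, and that $n^{O(\sqrt n)}$ observed choices are enough. From these data one can predict any $\mu_S(i)$ in time $n^{O(\sqrt n)}$. This predictor is \emph{improper}: it produces numbers, with no population of users behind them. A \emph{proper} learner returns a RUM, which can be inspected, segmented, or used to simulate users. The proper learner of~\cite{CGKPT24} takes time exponential in $n$, and that work leaves open whether this is needed.

This is the question that we study: \emph{can a RUM be learned properly in time $n^{O(\sqrt n)}$, or anything close to it?}

It is natural to expect hardness, since finding the ranking that best agrees with given comparisons is NP-hard~\cite{Karp72}. But that fact concerns inputs which may fit no RUM. Our learner is promised that its data come from a RUM, and it may question that RUM as it pleases. If we plant the solution of a hard problem in a single ranking, the learner recovers it by sorting. A reduction has to answer every query about a population whose members each encode a solution, and it has to do so without knowing any solution.

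\paragraph{Our contributions.}
We answer the question in the negative. Under the randomized Exponential Time Hypothesis (ETH), proper learning to a fixed constant error cannot be done in time $2^{n^{1-\gamma}}$ for any $\gamma>0$. Linear programming solves the problem in time $2^{O(n\log n)}$, so the power of $n$ cannot be improved. The hypothesis may be any sampler of rankings, and it is evaluated only on slates of size two. An improper learner solves the latter task with $O(n^2\log n)$ queries by recording frequencies.

The proof constructs a probabilistically checkable proof (PCP) that hides its witness from a reader who sees a number of positions nearly linear in the length of the proof. The length is in turn nearly linear in the size of the instance. Both properties matter here: a quadratic loss in either would give a lower bound that is compatible with time $n^{O(\sqrt n)}$.

\paragraph{Related work.}
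Reproducing a RUM exactly takes exponentially many queries~\cite{CKT18}. At constant error this obstacle disappears~\cite{CGKPT24}, and so does the obstacle of output size, since every RUM has an approximation described by $\tilde O(n^2)$ bits~\cite{CKT21}. If the error is \emph{averaged} over the slates of a fixed constant size, a nearly best RUM can be fitted in polynomial time~\cite{ACKPT22,CGKPT23}. Our result shows that the worst-case error behaves very differently, already for pairs. For the special case of the multinomial logit, proper learning on all slates takes time $O(n\log n)$~\cite{CGKLPTT26}. We are not aware of an earlier superpolynomial lower bound for properly learning RUMs at constant error.

Two lines of work are closest to ours in method. Ullman and Vadhan~\cite{UV11} combine PCPs with digital signatures to show that it is hard to produce private synthetic data with the right pairwise marginals. We use PCP soundness in the same way, but we rely on no cryptographic assumption. Broadbent and Grilo~\cite{BG20} use locally simulatable proofs to show that checking the consistency of quantum marginals is hard, with an inverse polynomial gap. Fitting a graphical model to its sufficient statistics is also known to be hard~\cite{BGS14,Mon15}; there the algorithm is given no higher-order marginals.

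Zero-knowledge PCPs originate with Kilian, Petrank and Tardos~\cite{KPT97}, and Gur, O'Connor and Spooner~\cite{GOS25} constructed them with a constant number of queries. Those constructions have polynomial-time simulators and polynomial length. We need nearly linear length, and can afford a subexponential simulator. Our construction uses routing networks as in~\cite{PS94}, packed secret sharing~\cite{FY92} applied recursively in the manner of~\cite{HM00}, testing of product codes~\cite{BS06,Vid15}, and short proofs of proximity~\cite{BS08,Din07,Mie09}. It also uses the observation of Goyal et al.~\cite{GIMSS16} that additive sharing reduces separate leakage from two shares to the leakage of a parity.

\section{Setup}

This section describes the learning problem and the assumption under which we prove it hard.

\paragraph{Notation.}
The items are $[n]=\{1,\dots,n\}$. A \emph{formula} is a 3-CNF in which every variable occurs. Literals and clauses may be repeated. For a random Boolean string $Y$, the \emph{$u$-local marginals} are the probabilities $\Pr[Y_T=b]$ for all sets $T$ of at most $u$ coordinates and all $b\in\{0,1\}^T$. The \emph{weight} of a vector is its number of nonzero entries, and $\dist$ is Hamming distance.

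\paragraph{Choice data.}
The target is an unknown RUM $\mu$ on $[n]$. A query is a nonempty slate $S\subseteq[n]$, and the response is an independent draw from $\mu_S$. The learner chooses its queries adaptively, and their size is unrestricted.

\paragraph{Proper learning.}
We let the learner represent its hypothesis by any circuit that maps random bits to a ranking. Up to negligible rounding, this includes weighted lists of rankings and mixtures of multinomial logits. The size of the circuit is bounded by the running time.

\begin{definition}[Proper learner]
A RUM $\nu$ is \emph{$\eps$-close to $\mu$ on pairs} if $|\nu_S(i)-\mu_S(i)|\le\eps$ whenever $|S|=2$ and $i\in S$. An \emph{$\eps$-proper learner} is a randomized algorithm that, for every $n$ and $\mu$, outputs such a $\nu$ with probability at least $2/3$.
\end{definition}

A hypothesis that is accurate on all slates, in the $\ell_\infty$ or the $\ell_1$ norm, is in particular accurate on pairs. Our lower bound therefore covers those goals too.

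\paragraph{Complexity assumption.}
The randomized ETH states that, for some $c>0$, no bounded-error randomized algorithm decides the satisfiability of formulas with $v$ variables in time $2^{cv}$. By the sparsification lemma~\cite{IPZ01}, it implies that no such algorithm runs in time $2^{o(N)}$ on formulas with $N$ clauses.

\section{Theoretical Overview}\label{sec:overview}

We state the main result first, followed by the three steps of the reduction. All proofs are in the appendix.

\begin{theorem}[Hardness of proper learning]\label{thm:main}
There is an absolute constant $\eps_0>0$ such that, under the randomized ETH, for every $\gamma\in(0,1)$ no $\eps_0$-proper learner runs in time $2^{O(n^{1-\gamma})}$.
\end{theorem}

\begin{remark}[Tightness]
One can estimate all $2^n-1$ slate distributions and then solve a linear program for the $n!$ weights of a RUM that matches them. This is a proper learner on all slates with running time $2^{O(n\log n)}$. Some complexity assumption is also necessary. By sampling, a list of $O(\eps^{-2}\log n)$ rankings matches the observed pairwise frequencies, and if $\mathrm{P}=\mathrm{NP}$ such a list can be found in polynomial time.
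\end{remark}

\begin{remark}[Stronger access, weaker goal]
The proof also applies when a query returns all the probabilities $\mu_S(i)$, with adversarial errors of size at most $2^{-n^{1-\gamma}}$. Moreover, it draws from the hypothesis only once. So it is already hard to generate a single random ranking whose law is $\eps_0$-close to $\mu$ on pairs.
\end{remark}

The first step replaces a formula by one that has a distribution of solutions whose local behavior can be computed without solving it.

\begin{theorem}[Hiding the witness]\label{thm:hide}
Fix $\delta\in(0,1)$. For all large $N$, a formula $\varphi$ with $N$ clauses can be transformed in polynomial time into a formula $\psi$ with $M\in[N,N^{1+\delta}]$ clauses such that:
\begin{enumerate}
\item[(a)] If $\varphi$ is unsatisfiable, then so is $\psi$.
\item[(b)] If $\varphi$ is satisfiable, then $\psi$ has a random satisfying assignment $Y$ whose $N^{1-\delta}$-local marginals can be computed exactly from $\varphi$ in time $2^{o(N)}$.
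\end{enumerate}
\end{theorem}

A learner with constant error will only satisfy most of the clauses, so we need a gap. We cannot simply apply the PCP theorem to $\psi$, because one bit of the resulting proof may depend on all of $Y$ and so expose a bit of the witness. The second step creates a gap while keeping local marginals computable.

\begin{theorem}[Creating a gap]\label{thm:gap}
There is an absolute constant $\kappa>0$ with the following property. Given a formula $\psi$ with $M$ clauses and an integer $1\le u\le M/26$, one can construct in polynomial time a formula $\psi'$ with $K\in[M,M\polylog M]$ clauses such that:
\begin{enumerate}
\item[(a)] If $\psi$ is unsatisfiable, every assignment violates at least a $\kappa$ fraction of the clauses of $\psi'$.
\item[(b)] For every random satisfying assignment $Y$ of $\psi$, there is a random satisfying assignment $Y'$ of $\psi'$ whose $u$-local marginals can all be estimated to within $2^{-u}$ from the $260u$-local marginals of $Y$. The estimation takes time $M^{O(u)}$ and succeeds with probability at least $0.99$.
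\end{enumerate}
\end{theorem}

The last step turns assignments into users. The choice from a large slate can depend on every variable, but its law is nearly determined by local marginals.

\begin{theorem}[From formulas to choices]\label{thm:rum}
Let $\psi'$ be a formula with $K$ clauses. There are an integer $n\in[K,18K]$ and a map $y$ from rankings of $[n]$ to assignments, both computable in polynomial time from $\psi'$, with the following property. For every random satisfying assignment $Y'$ there is a RUM $\mu$ on $[n]$ such that:
\begin{enumerate}
\item[(a)] If $\nu$ is $\eps$-close to $\mu$ on pairs and $\succ$ is drawn from $\nu$, then $y(\succ)$ violates each clause with probability at most $78\eps$.
\item[(b)] Let $s,u$ be positive integers with $C\sqrt{ns}\log^2n\le u\le n$, where $C$ is an absolute constant. Given the $u$-local marginals of $Y'$ to within $2^{-u}$, any $\mu_S(i)$ can be computed to within $2^{1-s}$ in time $n^{O(u)}$.
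\end{enumerate}
\end{theorem}

To decide $\varphi$, we use the three parts~(b) to answer the queries of the learner, draw one ranking from its hypothesis, and test whether that ranking nearly satisfies $\psi'$.

\subsection*{An example of a local certificate that hides}

The main device behind Theorem~\ref{thm:hide} can be seen in a small case. Suppose that we wish to certify, by constraints on few variables, that the entries of a $q\times q$ array $x$ over a finite field sum to zero. The obvious certificate lists the running sums. It hides very little, since a single entry of the certificate reveals the sum of half the array.

Instead, choose uniformly a decomposition $x=x_1+x_2$ in which every row of $x_1$ and every column of $x_2$ sums to zero. Such a decomposition exists exactly when the total sum is zero, and each constraint involves only one cell, row or column. Yet if we read fewer than $q$ entries of $x_1$ and $x_2$, their joint law depends on $x$ only through the cells at which we read both arrays (see Appendix~\ref{app:example}). In the proof we use arrays of higher dimension, and we replace the sum by a tensor product of matrices. This certifies nearly linearly many global linear constraints at once.

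\section{Discussion}

We have shown, under the randomized ETH, that predicting the choices of a population is much easier than producing a population that makes those choices. The difficulty remains when the model is correct and the learner can run any experiment that it has time for. We end with three questions that the proof leaves open.

\paragraph{The size of the error.}
The constant $\eps_0$ comes from a PCP and is small. The uniform distribution over rankings has error at most $1/2$ on pairs. What is the smallest error that a proper learner can guarantee in polynomial time?

\paragraph{The exact exponent.}
Theorem~\ref{thm:hide} loses a factor $N^\delta$ in the length. A bound of $2^{\Omega(n)}$ by this route would need every step to be linear, and presumably a gap version of ETH.

\paragraph{Exact probabilities.}
Our simulation is accurate to $2^{-n^{1-\gamma}}$. This is more than the learner can detect by sampling, but it does not cover an oracle that returns $\mu_S$ with unlimited precision.

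\appendix
\section*{Appendix}

Appendix~\ref{app:facts} collects known tools. Appendices~\ref{app:hide} and~\ref{app:gap} prove Theorems~\ref{thm:hide} and~\ref{thm:gap}. Appendix~\ref{app:rum} proves Theorems~\ref{thm:rum} and~\ref{thm:main}, and Appendix~\ref{app:example} verifies the example.

\section{Useful Facts}\label{app:facts}

All fields below are finite of characteristic two, and $\chi(x)=(-1)^{\mathrm{Tr}(x)}$. The characters of a vector space over $\FF$ are the maps $\chi\circ\xi$, where $\xi$ ranges over the $\FF$-linear functionals. If $\xi$ is not identically zero on a subspace, then $\chi\circ\xi$ averages to zero on each coset of that subspace. We use the next two results without proof.

\begin{lemma}[Routing~\cite{Ben64}]\label{lem:route}
Every permutation $\pi$ of $\FF_2^b$ can be written as $\pi_1\circ\dots\circ\pi_{2b-1}$, where each permutation $\pi_\ell$ has a vector $v_\ell$ with $\pi_\ell(h)\in\{h,h+v_\ell\}$ for all $h$. The factorization can be found in time $2^{O(b)}$.
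\end{lemma}

\begin{lemma}[Short proofs of proximity~\cite{BS08,Din07,Mie09}]\label{lem:pcpp}
There is $\kappa_0>0$ such that a Boolean circuit of size $z$ with input $x$ can be transformed in polynomial time into a formula with $z\polylog z$ clauses, on $x$ and auxiliary variables, with two properties. If the circuit accepts $x$, auxiliary values that satisfy the formula can be computed from $x$ in deterministic polynomial time. If no accepted input is within relative distance $1/64$ of $x$, every choice of auxiliary values violates at least a $\kappa_0$ fraction of the clauses.
\end{lemma}

The following lemma is a slightly weaker form of a bound in~\cite{KLS96,BCWZ99}.

\begin{lemma}[Approximating a conjunction]\label{lem:and}
For integers $1\le s\le n/2$ there is an explicit real polynomial $p$ of degree $O(\sqrt{ns}\log n)$ with $p(0)=1$ and $|p(r)|\le2^{-s}$ for $r=1,\dots,n$.
\end{lemma}
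\begin{proof}
Let $T_d$ be the Chebyshev polynomial of degree $d=\lceil\sqrt{n/s}\,\rceil$, and put
\[
p_0(r)=T_d\Big(\frac{n+s-2r}{n-s}\Big)\Big/\,T_d\Big(\frac{n+s}{n-s}\Big),
\qquad
p(r)=p_0(r)^{\,s\lceil\log_2(2n)\rceil}\prod_{j=1}^s\Big(1-\frac rj\Big).
\]
Since $T_d(1+x)\ge1+d^2x$ for $x\ge0$, we have $|p_0|\le1/2$ on $[s,n]$. The product vanishes at $1,\dots,s$ and has absolute value $\binom{r-1}{s}\le n^s$ at the integers $s<r\le n$.
\end{proof}

For a set $E$ of size $q$, a \emph{line in direction $i$} of $E^r$ is obtained by fixing all coordinates except the $i$th, and a \emph{hyperplane} by fixing one coordinate. Given linear codes $C_1,\dots,C_r\subseteq\FF^E$, the product code $C_1\otimes\dots\otimes C_r$ consists of the arrays whose lines in direction $i$ lie in $C_i$ for every $i$. Its minimum distance is the product of the minimum distances. The argument for the next lemma is due to Ben-Sasson and Sudan~\cite{BS06} and Viderman~\cite{Vid15}. We include it to obtain the form that we need.

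\begin{lemma}[Testing product codes]\label{lem:product}
Suppose that each $C_i$ has minimum distance at least $q/4$. If an array $\lambda\in\FF^{E^r}$ has $b$ lines that are not in the corresponding code, then $\dist(\lambda,C_1\otimes\dots\otimes C_r)\le c_rq^2b$, where $c_r$ depends only on $r$.
\end{lemma}
\begin{proof}
For $r\le2$ the claim holds with $c_r=1$, since the array has at most $q^2$ entries. Let $r\ge3$. For each hyperplane $\Gamma$, let $f_\Gamma$ be a word of its product code that is closest to $\lambda|_\Gamma$. Every line lies in $r-1$ hyperplanes, so by induction
\[
\Delta:=\sum_\Gamma\dist(\lambda|_\Gamma,f_\Gamma)\le(r-1)c_{r-1}q^2b.
\]
Let $B$ be the set of points at which two of the words $f_\Gamma$ disagree. Then $|B|\le\Delta$. Call a hyperplane \emph{heavy} if it contains at least $\frac12(q/4)^{r-1}$ points of $B$, and \emph{light} otherwise. The number $g$ of heavy hyperplanes satisfies $gq^{r-1}\le2r4^{r-1}\Delta$.

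We claim that the words of two light hyperplanes agree on their intersection. Suppose that $f_\Gamma$ and $f_{\Gamma'}$ disagree somewhere. Their difference on $\Gamma\cap\Gamma'$ is a nonzero codeword, so it is nonzero at $q/4$ or more points of some line in a third direction. Consider the parallel hyperplanes that cross this line at those points. The word of each of them disagrees with $f_\Gamma$ or with $f_{\Gamma'}$, so without loss of generality at least $q/8$ of them disagree with $f_\Gamma$. Each such disagreement is a nonzero word of an $(r-2)$-fold product code, and so contributes at least $(q/4)^{r-2}$ points to $B\cap\Gamma$. These contributions are disjoint, so $\Gamma$ is heavy. This proves the claim.

If $g\ge q/4$, the whole array has only $q^r\le4gq^{r-1}\le2r4^r\Delta$ entries, and we are done. Otherwise let $E_i\subseteq E$ index the light hyperplanes that fix coordinate $i$. Restriction to $E_i$ is injective on $C_i$. By the claim, the light words define a single array on $E_1\times\dots\times E_r$, whose lines lie in the restricted codes. This array is therefore the restriction of some $f\in C_1\otimes\dots\otimes C_r$. By injectivity, $f|_\Gamma=f_\Gamma$ for every light $\Gamma$. Hence $\dist(\lambda,f)\le\Delta+gq^{r-1}\le(1+2r4^{r-1})\Delta$.
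\end{proof}

\section{Hiding the Witness}\label{app:hide}

In this section we prove Theorem~\ref{thm:hide}. We write $\varphi$ as a few equations between functions, secret-share the functions, and certify every remaining global constraint by a random decomposition.

\paragraph{Notation.}
Let $m=\lceil5/\delta\rceil$. Constants in this section may depend on $m$. Let $a$ be the least integer with $2^{am}\ge4N$, and let $\FF$ have $2^{a+4}$ elements. Choose additive subgroups $H\subset H'\subset\FF$ of sizes $2^a$ and $2^{a+3}$, and put $E=\FF\setminus H'$. Then
\[
E\cap H=\emptyset,\qquad E+H=E,\qquad q:=|E|=8|H|=\Theta(N^{1/m}).
\]
We identify a vector in $\FF^E$ with its interpolating polynomial of degree less than $q$. Let $\sigma:\FF^E\to\FF^H$ evaluate this polynomial on $H$. Let $\tau$ return its coefficients of degree at least $d:=2|H|=q/4$.

The row spaces of $\sigma$ and $\tau$ have minimum distance at least $q/4$. Indeed, evaluations at any $k$ distinct points are linearly independent on polynomials of degree less than $k$. A nonzero combination of the rows of $\tau$ annihilates all polynomials of degree less than $d$, so its weight exceeds $d$. A nonzero combination of the rows of $\sigma$ equals a combination of evaluations on $H$, so its weight exceeds $q-|H|$.

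\subsection{Equations between functions}

Identify $\Omega=H^m$ with $\FF_2^{am}$, and fix two $\FF_2$-independent vectors $v,v'\in\Omega$. Give each clause of $\varphi$ its own coset of their span, with a base point $h$, and place its three literals at $h$, $h+v$ and $h+v'$. Let $c:\Omega\to\{0,1\}$ indicate the base points. Let $s_0(x)$ be the truth value that satisfies the literal at $x$, and let it be $0$ at unused points.

Let $\pi$ cyclically permute the occurrences of each variable and fix the unused points. Write $\pi=\pi_1\circ\dots\circ\pi_L$ as in Lemma~\ref{lem:route}, with $L=O(\log N)$, and let $s_\ell$ indicate the points moved by $\pi_\ell$. Consider the following equations in unknown functions $w_0,\dots,w_L:\Omega\to\FF$, required for all $h\in\Omega$:
\begin{equation}\label{eq:system}
\begin{aligned}
c(h)\prod_{x\in\{h,\,h+v,\,h+v'\}}\big(w_0(x)-s_0(x)\big)&=0,\\
w_\ell(h)-w_{\ell-1}(h)-s_\ell(h)\big(w_{\ell-1}(h+v_\ell)-w_{\ell-1}(h)\big)&=0\qquad(1\le\ell\le L),\\
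w_L(h)-w_0(h)&=0.
\end{aligned}
\end{equation}
The second line says that $w_\ell=w_{\ell-1}\circ\pi_\ell$. Together with the third, it says that $w_0$ is constant on the occurrences of each variable. The first line says that every clause has a literal whose variable takes the satisfying value. Values outside $\{0,1\}$ satisfy no literal and can be replaced by $0$. So \eqref{eq:system} is solvable if and only if $\varphi$ is satisfiable.

\subsection{Recursive sharing}

For $D<q$ we define subspaces $V_j(D)\subseteq\FF^{E^j}$ recursively, starting from $V_0(D)=\FF$. An array $X$ lies in $V_j(D)$ if every slice $X(e,\cdot)$ lies in $V_{j-1}(D)$ and, for every $h\in H^{j-1}$, the function
\[
p_h(e)=\big(\sigma^{\otimes(j-1)}X(e,\cdot)\big)(h)
\]
is a polynomial of degree at most $D$. Note that $(\sigma^{\otimes j}X)(h_1,h)=p_h(h_1)$. The spaces increase with $D$. They are invariant under translation by $H^j$, and $\sigma^{\otimes j}$ commutes with these translations.

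A \emph{random sharing} of $w\in\FF^{H^j}$ is $w$ itself when $j=0$. For $j\ge1$, choose independently for each $h\in H^{j-1}$ a uniform polynomial $p_h$ of degree less than $d$ with $p_h(h_1)=w(h_1,h)$ for all $h_1\in H$. Then, independently for each $e\in E$, let $X(e,\cdot)$ be a random sharing of $(p_h(e))_h$. The result satisfies $X\in V_j(d-1)$ and $\sigma^{\otimes j}X=w$.

\begin{lemma}[Products and privacy]\label{lem:share}\leavevmode
\begin{enumerate}
\item[(a)] If $X\in V_j(D)$, $X'\in V_j(D')$ and $D+D'<q$, then the pointwise product $XX'$ lies in $V_j(D+D')$, and $\sigma^{\otimes j}(XX')=(\sigma^{\otimes j}X)(\sigma^{\otimes j}X')$.
\item[(b)] The joint law of fewer than $|H|^j$ entries of a random sharing of $w$ does not depend on $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are trivial for $j=0$, and we use induction. For (a), the induction hypothesis shows that the slices of $XX'$ lie in $V_{j-1}(D+D')$ and that its polynomials are the products $p_hp'_h$. These have degree at most $D+D'<q$, so interpolation recovers them.

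For (b), call $e$ \emph{exposed} if at least $|H|^{j-1}$ of the entries lie in the slice $X(e,\cdot)$. Fewer than $|H|$ points are exposed. Given the polynomials $p_h$, the slices are independent, and by induction the entries in an unexposed slice have a fixed law. Since $d=2|H|$ and $E\cap H=\emptyset$, the values $p_h(e)$ at the exposed points are independent and uniform, whatever $w$ is.
\end{proof}

We now take unknown arrays $X_0,\dots,X_L\in\FF^{E^m}$, and we fix one sharing of each known function $c,s_0,\dots,s_L$. Substitute these arrays into the $L+2$ left-hand sides of \eqref{eq:system}, letting $h$ range over $E^m$. This gives $L+2$ arrays, each entry of which depends on $O(1)$ entries of $X=(X_0,\dots,X_L)$. We impose two kinds of conditions.
\begin{enumerate}
\item[(i)] For all $\ell$, all $1\le j\le m$ and all prefixes $e\in E^{m-j}$, we have $(\tau\otimes\sigma^{\otimes(j-1)})X_\ell(e,\cdot)=0$.
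\item[(ii)] The map $\sigma^{\otimes m}$ sends each of the $L+2$ arrays to zero.
\end{enumerate}
Condition (i) says that $X_\ell\in V_m(d-1)$. The left-hand sides of \eqref{eq:system} have degree at most four in the known and unknown functions, and $4(d-1)<q$. Given (i), Lemma~\ref{lem:share}(a) therefore shows that (ii) holds exactly when the functions $w_\ell=\sigma^{\otimes m}X_\ell$ solve \eqref{eq:system}.

\subsection{Certifying a zero test}

Each of the conditions above is a \emph{zero test}. It has the form $(G_1\otimes\dots\otimes G_r)x=0$, with $r\le m$, $x\in\FF^{E^r}$ and $G_i\in\{\sigma,\tau\}$. Let $C_i$ be the row space of $G_i$, and let $U_i$ be the space of arrays whose lines in direction $i$ all lie in $\ker G_i$. Then $U_i^\perp$ consists of the arrays whose lines in direction $i$ lie in $C_i$. Hence $\bigcap_iU_i^\perp=C_1\otimes\dots\otimes C_r$, which is the row space of $G_1\otimes\dots\otimes G_r$. It follows that $x$ passes the test if and only if
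\begin{equation}\label{eq:cert}
x=x_1+\dots+x_r\quad\text{for some }x_1\in U_1,\dots,x_r\in U_r.
\end{equation}
A \emph{random certificate} for $x$ is a uniform solution of \eqref{eq:cert}.

\begin{lemma}[Certificates reveal little]\label{lem:cert}
Let $\alpha_1,\dots,\alpha_r\in\FF^{E^r}$ have total weight $b$. Then one of the following holds.
\begin{enumerate}
\item For every $x$ that passes the test, a random certificate satisfies $\EE\,\chi\big(\sum_i\langle\alpha_i,x_i\rangle\big)=0$.
\item There is $\lambda$ of weight at most $c_rq^2b$ such that $\sum_i\langle\alpha_i,x_i\rangle=\langle\lambda,\sum_ix_i\rangle$ for all $x_i\in U_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
A random certificate is uniform on a coset of the kernel of the sum map $\bigoplus_iU_i\to\FF^{E^r}$. If the functional $\sum_i\langle\alpha_i,x_i\rangle$ is not identically zero on this kernel, the first case holds. Otherwise the functional factors through the sum map, so it equals $\langle\lambda_0,\sum_ix_i\rangle$ for some array $\lambda_0$. Then $\lambda_0-\alpha_i\in U_i^\perp$ for each $i$. So every line of $\lambda_0$ in direction $i$ that misses the support of $\alpha_i$ lies in $C_i$, and at most $b$ lines fail to lie in their codes. By Lemma~\ref{lem:product}, some $f\in C_1\otimes\dots\otimes C_r$ is within distance $c_rq^2b$ of $\lambda_0$. Since $f$ annihilates every $U_i$, we can take $\lambda=\lambda_0-f$.
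\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Introduce certificate arrays for every zero test in (i) and (ii), and replace each test by \eqref{eq:cert}. The new system has $O(N\log N)$ variables in $\FF$ and $O(N\log N)$ constraints. A constraint either checks one entry of $x=\sum_ix_i$ or checks that one line of $x_i$ lies in $\ker G_i$. For large $N$, it involves at most $q$ variables and has a Boolean circuit of size $O(q^3)$. Let $\psi$ be the usual 3-CNF encoding of these circuits, with one variable for each input bit and each gate. It has at least $N$ and at most $O(q^3N\log N)\le N^{1+\delta}$ clauses. It is satisfiable if and only if $\varphi$ is, which proves (a).

For (b), fix a solution $w_0,\dots,w_L$ of \eqref{eq:system}. Draw independent random sharings $X_\ell$ of the $w_\ell$, then independent random certificates for all the tests, and evaluate the gates. This defines $Y$. Let $t=N^{1-5/m}\ge N^{1-\delta}$. Any $t$ coordinates of $Y$ are known functions of at most $qt$ field variables. By Fourier inversion, it suffices to compute the expectation of each character supported on those variables.

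Fix such a character, condition on $X$, and apply Lemma~\ref{lem:cert} to each test. Linear algebra decides which case holds. If the first case holds for some test, the expectation is zero. Otherwise we find a vector $\lambda$ of least weight for each test by exhaustive search. These vectors have total weight $O(q^3t)$. The character therefore equals a known function of $O(q^3t)=O(N^{1-2/m})$ entries of $X$.

For large $N$, this is fewer than $|H|^m$ entries. By Lemma~\ref{lem:share}(b), we may compute the expectation of that function using independent random sharings of zero. The entries are then uniform on a subspace, which we can find by linear algebra and enumerate. The total time for all marginals is $N^{O(q^3t)}=2^{o(N)}$, and the solution of \eqref{eq:system} is never used.
\end{proof}

\section{Creating a Gap}\label{app:gap}

In this section we prove Theorem~\ref{thm:gap}. We encode $Y$ as a random vector $W$ whose Fourier transform is approximately sparse and computable. We then apply Lemma~\ref{lem:pcpp} separately to two additive shares of $W$.

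\paragraph{Notation.}
Put $t=26u\le M$. From now on, $\FF$ is a field with $16M\le|\FF|<32M$. Index the clauses of $\psi$ by a set $H\subset\FF$ of size $M$, and let $Z(x)=\prod_{h\in H}(x-h)$. Let $j(h,i)$ be the variable in the $i$th literal of clause $h$. For $i\in[3]$, let $s_i$ be the polynomial of degree less than $M$ whose value at each $h\in H$ is the truth value that satisfies this literal.

\subsection{An encoding with a sparse spectrum}

Consider vectors $z$ that have a triple $z_j\in\FF^3$ for each variable $j$. For $i,c\in[3]$, let $A_{ic}$ be the polynomial of degree less than $M$ with $A_{ic}(h)=z_{j(h,i),c}$ on $H$. The tuple $A=(A_{ic})$ depends linearly on $z$. Put
\[
P(A)=\prod_{i=1}^3\big(A_{i1}A_{i2}+A_{i3}-s_i\big),
\]
which has degree less than $6M$. It vanishes on $H$ exactly when the values $z_{j1}z_{j2}+z_{j3}$ satisfy a literal in every clause.

Let $\Vcal$ be the vector space of tuples $(z,R,R',Q)$, where $R,R',Q$ are polynomials with $\deg R\le t$, $\deg R'<5M$ and $\deg Q<5M+t$. Call a tuple \emph{valid} if
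\begin{equation}\label{eq:valid}
P(A)+ZRR'=ZQ.
\end{equation}
Both sides have degree less than $7M$. If a valid tuple exists, then $\psi$ is satisfiable.

Given $Y$, we generate a valid tuple $W$ as follows. Draw all $z_{j1}$ and $z_{j2}$ independently and uniformly, and set $z_{j3}=Y_j-z_{j1}z_{j2}$. Draw $R$ and $R'$ independently and uniformly, and set $Q=P(A)/Z+RR'$. The term $RR'$ plays no part in soundness. It is there to mask the linear functionals of $Q$.

\begin{lemma}[Sparse spectrum]\label{lem:spectrum}
There is a real function $\omega$ on the linear functionals of $\Vcal$, with $M^{O(t)}$ nonzero values, such that
\[
\big|\EE\,\chi(\xi(W))-\omega(\xi)\big|\le|\FF|^{-t}\quad\text{for every }\xi.
\]
The nonzero values can be listed in time $M^{O(t)}$, given the $10t$-local marginals of $Y$.
\end{lemma}
\begin{proof}
Write $\xi(W)=\alpha(z)+\beta(R)+\beta'(R')+\lambda(Q)$. By independence, $\EE\,\chi(\xi(W))=\Phi_1\Phi_2$, where
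\[
\Phi_1=\EE\,\chi\big(\beta(R)+\beta'(R')+\lambda(RR')\big),\qquad
\Phi_2=\EE\,\chi\big(\alpha(z)+\lambda(P(A)/Z)\big).
\]

\emph{The first factor.} Averaging over $R'$ gives
\begin{equation}\label{eq:mask}
\Phi_1=\EE_R\Big[\chi(\beta(R))\cdot\mathbf 1\{\beta'(R')+\lambda(RR')=0\text{ for all }R'\}\Big].
\end{equation}
Call $\lambda$ \emph{degenerate} if some nonzero polynomial $g$ of degree at most $t$ has $\lambda(gR')=0$ for all $R'$ of degree less than $5M$. If $\lambda$ is not degenerate, at most one $R$ contributes to \eqref{eq:mask}. In that case $|\Phi_1|\le|\FF|^{-t-1}$, and we set $\omega(\xi)=0$.

For a given $g$, the products $gR'$ form a subspace of codimension $t$ in the space of $Q$. So there are at most $|\FF|^{2t+1}$ degenerate functionals $\lambda$. We list them and fix one $g$ for each. For a given $\lambda$ there are $|\FF|^{t+1}$ choices of $\beta$, and by \eqref{eq:mask} at most $|\FF|^{t+1}$ choices of $\beta'$ for which $\Phi_1$ can be nonzero. We list these too, and compute $\Phi_1$ by enumerating $R$.

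\emph{The second factor.} Let $\lambda$ be degenerate. Since $P(A)/Z$ has degree less than $5M$, the value $\lambda(P(A)/Z)$ depends only on the remainder of $P(A)/Z$ modulo $g$. This remainder can be computed from $A\bmod g^2$. To see this, solve $ZQ_0\equiv P(A)\pmod{g^2}$ for $Q_0$. Then $g^2$ divides $Z\,(Q_0-P(A)/Z)$. Since $Z$ is squarefree, $g$ divides $Q_0-P(A)/Z$.

Thus $\chi(\lambda(P(A)/Z))=\theta(A\bmod g^2)$ for an explicit function $\theta$, which we define to be zero on residues for which no $Q_0$ exists. We have $|\theta|\le1$, and the domain of $\theta$ has dimension at most $18t$. By Parseval's identity and the Cauchy--Schwarz inequality, its Fourier coefficients satisfy $\sum_\eta|\widehat\theta(\eta)|\le|\FF|^{9t}$. The map $z\mapsto A\bmod g^2$ is linear, so we may regard each $\eta$ as a functional of $z$, and
\begin{equation}\label{eq:phi2}
\Phi_2=\sum_\eta\widehat\theta(\eta)\,\EE\,\chi\big((\alpha+\eta)(z)\big).
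\end{equation}

The \emph{width} of a functional $\sum_j\langle a_j,z_j\rangle$ is the number of variables $j$ with $a_j\ne0$. Given $Y$, the triples $z_j$ are independent. If $a_j\ne0$ and $a_{j3}=0$, the conditional mean of $\chi(\langle a_j,z_j\rangle)$ is zero. If $a_{j3}\ne0$, averaging over $z_{j2}$ leaves a single value of $z_{j1}$, so the conditional mean has absolute value $1/|\FF|$. Hence the character of a functional of width $k$ has mean at most $|\FF|^{-k}$ in absolute value, and this mean can be computed from the $k$-local marginals of $Y$.

Let $\widetilde\Phi_2$ be the sum of those terms of \eqref{eq:phi2} in which $\alpha+\eta$ has width at most $10t$. Then $|\Phi_2-\widetilde\Phi_2|\le|\FF|^{9t}|\FF|^{-10t}=|\FF|^{-t}$. We set $\omega(\xi)=\Phi_1\widetilde\Phi_2$, which has the required accuracy because $|\Phi_1|\le1$. Finally, $\widetilde\Phi_2$ vanishes unless $\alpha$ differs from one of the at most $|\FF|^{18t}$ functionals $\eta$ by a functional of width at most $10t$. There are $M^{O(t)}$ such $\alpha$, and we can list them.
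\end{proof}

Now draw $W_1$ uniformly from $\Vcal$, independently of $W$, and put $W_2=W-W_1$. The Fourier identity in the next proof is the link between parities and separate leakage that is used in~\cite{GIMSS16}.

\begin{lemma}[Separate tests of the shares]\label{lem:rect}
Let $f_1,f_2:\Vcal\to\{0,1\}$ be computable in time polynomial in $M$. Given $\omega$, we can estimate $\EE[f_1(W_1)f_2(W_2)]$ to within $2|\FF|^{-t}$, with failure probability $\zeta$, in time $M^{O(t)}\log(2/\zeta)$.
\end{lemma}
\begin{proof}
Let $\widehat f_i(\xi)=\EE[f_i(V)\chi(\xi(V))]$, where $V$ is uniform on $\Vcal$. Expanding both functions and averaging over $W_1$ gives
\[
\EE[f_1(W_1)f_2(W_2)]=\sum_\xi\widehat f_1(\xi)\,\widehat f_2(\xi)\,\EE\,\chi(\xi(W)).
\]
By Parseval's identity and the Cauchy--Schwarz inequality, $\sum_\xi|\widehat f_1(\xi)\widehat f_2(\xi)|\le1$. Replacing the last factor by $\omega(\xi)$ therefore changes the sum by at most $|\FF|^{-t}$. Only $M^{O(t)}$ terms remain, and $|\omega|\le2$. By Hoeffding's inequality, $M^{O(t)}\log(2/\zeta)$ uniform samples from $\Vcal$ estimate their coefficients well enough to compute the remaining sum to within $|\FF|^{-t}$.
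\end{proof}

\subsection{The formula with a gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For $V\in\Vcal$ and $e\in\FF$, let $V(e)\in\FF^{12}$ list the values of $A,R,R',Q$ at $e$. This is linear in $V$. Encode $\FF^{12}$ by a binary linear code of length $O(\log M)$ and relative distance at least $1/4$. A greedy search finds such a code in time polynomial in $M$. The \emph{table} of $V$ is the concatenation of the encodings of $V(e)$ over all $e\in\FF$.

The formula $\psi'$ has two strings of variables $T_1,T_2$, each as long as a table, with blocks $T_i(e)$. We apply Lemma~\ref{lem:pcpp}, with disjoint auxiliary variables, to the following circuits.
\begin{itemize}
\item For $i=1,2$, a \emph{global} circuit checks that $T_i$ is the table of an element of $\Vcal$. It checks and decodes the blocks, verifies the degrees by fast interpolation, and verifies that the values of $A$ on $H$ agree across the occurrences of each variable. Its size is $M\polylog M$.
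\item For each $e\in\FF$, a \emph{local} circuit checks that $T_1(e)$ and $T_2(e)$ encode two vectors whose sum satisfies \eqref{eq:valid} at the point $e$. Its size is $\polylog M$.
\end{itemize}
We repeat whole formulas so that the sizes of the local formulas are within a factor of two of each other. In the same way, we balance three groups to within a factor of two: the first global formula, the second, and the union of the local ones. The conjunction of the three groups is $\psi'$. It has between $M$ and $M\polylog M$ clauses.

For (a), let $\kappa=\kappa_0/40$, and suppose that an assignment violates less than a $\kappa$ fraction of $\psi'$. Each group holds at least a fifth of the clauses, so less than a $\kappa_0/8$ fraction of each group is violated. Hence each $T_i$ is within relative distance $1/64$ of the table of some $V_i\in\Vcal$. By Markov's inequality, for at least $3/4$ of the points $e$ the pair $(T_1(e),T_2(e))$ is within relative distance $1/16$ of the encoding of $(V_1(e),V_2(e))$.

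Also, at least $3/4$ of the local formulas have less than a $\kappa_0$ fraction of their clauses violated. At those points the pair is within relative distance $1/64$ of an accepted pair. Distinct pairs of codewords are at relative distance at least $1/8>1/16+1/64$. So $V_1+V_2$ satisfies \eqref{eq:valid} at $|\FF|/2\ge8M$ points or more. It is therefore valid, and $\psi$ is satisfiable.

For (b), let $Y'$ consist of the tables of $W_1$ and $W_2$, together with the auxiliary values given by Lemma~\ref{lem:pcpp}. This assignment satisfies $\psi'$. Each of its coordinates is a polynomial-time function of $W_1$, or of $W_2$, or of $(W_1(e),W_2(e))$ for a single point $e$. An event $\{Y'_T=b\}$ with $|T|\le u$ involves at most $u$ such points. Enumerating the values of both shares at these points writes its indicator as a sum of at most $|\FF|^{24u}$ products $f_1(W_1)f_2(W_2)$. By Lemmas~\ref{lem:spectrum} and~\ref{lem:rect}, we can estimate its probability to within $2|\FF|^{24u-t}\le2^{-u}$, using marginals of $Y$ on $10t=260u$ coordinates. There are $M^{O(u)}$ products over all the events, so $\zeta=M^{-O(u)}$ suffices for a union bound.
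\end{proof}

\section{From Formulas to Choices}\label{app:rum}

The encoding below follows Karp's reductions through vertex cover and feedback arc set~\cite{Karp72}. What we need from it is that the utility of each item depends on at most three variables.

\begin{proof}[Proof of Theorem~\ref{thm:rum}]
Form a graph with a \emph{group} of two vertices for each variable, one for each of its literals, and a group of three vertices for each clause, one for each occurrence of a literal. Join any two vertices in the same group. Also join each occurrence of a literal $\ell$ to the literal vertex $\neg\ell$. Every vertex $v$ gives two items $v^+$ and $v^-$, so $K\le n\le18K$. In a ranking, say that $v$ is \emph{on} if $v^+\succ v^-$. The assignment $y(\succ)$ sets a variable to true when its positive literal vertex is on.

Given $Y'$, let $I$ consist of the true literal vertices and the first true occurrence in each clause. This is an independent set with exactly one vertex in every group. Rank the items in four tiers,
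\[
\{v^-:v\notin I\}\ \succ\ \{v^+:v\in I\}\ \succ\ \{v^-:v\in I\}\ \succ\ \{v^+:v\notin I\},
\]
and order each tier by index. Let $\mu$ be the law of this ranking. The vertices that are on are exactly those of $I$. Since $I$ is independent, every edge $\{v,w\}$ satisfies
\begin{equation}\label{eq:edge}
v^-\succ w^+\quad\text{and}\quad w^-\succ v^+.
\end{equation}
In any ranking that satisfies \eqref{eq:edge}, $v$ and $w$ cannot both be on, because that would give the cycle $v^+\succ v^-\succ w^+\succ w^-\succ v^+$.

For (a), draw a ranking from $\nu$. Each edge fails \eqref{eq:edge} with probability at most $2\eps$. Let $J$ be the number of vertices that are on in a given group. A group has at most three vertices and three edges, so $\EE J\ge1-3\eps$ and $\Pr[J\ge2]\le6\eps$. Since $\EE J\le\Pr[J\ge1]+2\Pr[J\ge2]$, we get $\Pr[J=0]\le15\eps$.

Now fix a clause. Its group and the groups of its variables form at most four groups with at most nine edges among them. Except with probability $4\cdot15\eps+9\cdot2\eps=78\eps$, each of these groups has a vertex that is on, and each of these edges satisfies \eqref{eq:edge}. Then an occurrence of some literal $\ell$ in the clause is on. So the literal vertex $\neg\ell$ is off, the literal vertex $\ell$ is on, and $y(\succ)$ satisfies the clause.

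For (b), take $C$ large, so that $s\le n/2$. Let $p$ be the polynomial of Lemma~\ref{lem:and}. Its degree $D=O(\sqrt{ns}\log n)$ satisfies $3(D+1)\le u\le n$. Write $p(r)=\sum_{k\le D}a_k\binom rk$. The coefficient $a_k$ is the $k$th forward difference of $p$ at zero, so $|a_k|\le2^k$. Let $r$ be the number of items of $S$ that beat $i$. Then $\mu_S(i)=\Pr[r=0]$ is within $2^{-s}$ of
\[
\EE\,p(r)=\sum_{U\subseteq S\setminus\{i\},\ |U|\le D}a_{|U|}\Pr\big[\,j\succ i\text{ for all }j\in U\,\big].
\]
The tier of an item depends on at most three coordinates of $Y'$. Each probability on the right is therefore a sum of at most $8^{D+1}$ marginals, on at most $3(D+1)\le u$ coordinates. Substituting the given estimates changes the whole sum by at most $n^{O(D)}2^{-u}$, which is at most $2^{-s}$ when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps_0=\kappa/780$, which does not depend on $\gamma$. Suppose that an $\eps_0$-proper learner runs in time $2^{O(n^{1-\gamma})}$, and let $\varphi$ be a formula with a large number $N$ of clauses. Put
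\[
\delta=\gamma/10,\qquad u=\lfloor N^{1-2\delta}\rfloor,\qquad s=\lfloor N^{1-7\delta}\rfloor.
\]
Apply Theorems~\ref{thm:hide}, \ref{thm:gap} and~\ref{thm:rum} in turn, obtaining $\psi$, $\psi'$, $n$ and $y$. For large $N$ we have $N\le n\le N^{1+2\delta}$ and $260u\le N^{1-\delta}\le M$. Also $\sqrt{ns}\le N^{1-5\delta/2}$, so $C\sqrt{ns}\log^2n\le u\le n$. The conditions of all three theorems therefore hold. Since $(1+2\delta)(1-\gamma)\le1-8\delta$, the time bound of the learner is $B=2^{O(N^{1-8\delta})}$.

Our algorithm for $\varphi$ first runs the procedures of Theorems~\ref{thm:hide}(b) and~\ref{thm:gap}(b), which produce a table of estimated $u$-local marginals. It then runs the learner. To answer a query $S$, it estimates every $\mu_S(i)$ by Theorem~\ref{thm:rum}(b), replaces negative estimates by zero, normalizes, and samples a winner. Finally it draws one ranking $\succ$ from the hypothesis, and accepts if $y(\succ)$ violates less than a $\kappa$ fraction of $\psi'$. It rejects if any step exceeds its time bound or returns a malformed result. The total time is $2^{o(N)}$.

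If $\varphi$ is unsatisfiable, then by Theorems~\ref{thm:hide}(a) and~\ref{thm:gap}(a) the algorithm never accepts.

Suppose that $\varphi$ is satisfiable, so that $Y$, $Y'$ and $\mu$ are defined. If the queries were answered by $\mu$ itself, the hypothesis would be $\eps_0$-close on pairs with probability at least $2/3$. By Theorem~\ref{thm:rum}(a) and Markov's inequality, the final test would then pass with probability at least $1-78\eps_0/\kappa=0.9$. With probability at least $0.99$ the table of marginals is accurate. In that case each simulated response is within total variation distance $O(n2^{-s})$ of $\mu_S$, and the entire interaction is within $O(Bn2^{-s})=o(1)$ of the real one. The algorithm therefore accepts with probability at least $0.6-0.01-o(1)>1/2$. Running it twice decides satisfiability with bounded error in time $2^{o(N)}$, which contradicts the randomized ETH.
\end{proof}

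\section{Calculations for the Example in Section~\ref{sec:overview}}\label{app:example}

A linear functional of the entries that are read has the form
\[
\langle\alpha_1,x_1\rangle+\langle\alpha_2,x_2\rangle=\langle\alpha_2,x\rangle+\langle\alpha_1-\alpha_2,x_1\rangle,
\]
where $\alpha_1$ and $\alpha_2$ have total weight less than $q$. The array $x_1$ is uniform on a coset of the space of arrays with zero row and column sums. The annihilator of this space consists of the arrays $(f(i)+g(j))_{i,j}$, so the functional is uniformly distributed unless $\alpha_1-\alpha_2$ has this form. An array of this form with weight less than $q$ has a zero row and a zero column, and is therefore zero. In that case $\alpha_1=\alpha_2$, and the functional equals $\langle\alpha_2,x\rangle$, which involves only cells at which both arrays were read. The laws of the linear functionals determine the joint law, which proves the claim.

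\end{document}
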